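# Optimal Server Allocation in Closed Queueing Networks: Failure of the Greedy Rule, Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to distribute a given number of servers among the centers of a closed queueing network so as to maximize its throughput. Shanthikumar and Yao proved in 1988 that a greedy rule is optimal for two centers, and conjectured that it is always optimal.

We disprove this conjecture with three centers and three jobs. We also show that every rule that adds servers one at a time loses a constant fraction of the optimum on arbitrarily large networks. We then prove that the allocation problem is NP-hard and that it admits an efficient polynomial-time approximation scheme.

The proofs use Norton's theorem, which replaces any part of the network by one birth-and-death queue. The scheme compresses this queue, and the hardness results encode combinatorial problems in it.

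## 1 Introduction

Marginal analysis has been a standard tool for sizing queueing systems since the work of Fox [9]: each new server goes where it helps most. In an open Jackson network this minimizes the mean number of jobs, because that mean is a sum over the queues and each term is convex in the number of servers [7].

Many systems operate with a fixed population of jobs instead. Their throughput is a ratio of normalizing constants and does not split into one term per queue. This raises a basic question: *does marginal analysis still find the best allocation, and if not, can any efficient algorithm find it?*

### 1.1 Optimization of closed networks

Shanthikumar and Yao showed that the throughput is concave in the number of servers of any one center [13]. In [14] they posed the allocation problem studied here. They proved that optimal allocations give more servers to centers with larger workloads, and derived an exact enumerative search. They also proved that a greedy rule is optimal for two centers and left the general case as a conjecture. Versions with equipment costs have likewise been solved by enumeration [5]. To our knowledge, neither the conjecture nor the complexity of the problem has been settled, and no approximation scheme is known.

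A different problem arises when the workloads can be chosen together with the servers [6, 17]. For some continuous decisions, convexity is available. The reciprocal throughput of a single-server network is convex in the workloads [16], and optimal static prices in vehicle-sharing networks solve a convex program [8]. These results do not cover the choice of numbers of servers.

### 1.2 Contribution and methodology

We prove three results.

1. The conjecture is false, and no rule that only adds servers is even asymptotically optimal (Theorem 4.1).
2. The problem of [14] is NP-hard. If the network contains one fixed load-dependent station, it remains so when the numbers of jobs and servers are written in unary (Theorem 5.1).
3. For every fixed $\varepsilon>0$, a fraction $1-\varepsilon$ of the optimum can be obtained in polynomial time, with a degree independent of $\varepsilon$ (Theorem 6.1).

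The method comes from Anselmi, Gaujal and Rebuffi [1], who study the learning of admission control. They use Norton's theorem [4] to replace a network by a birth-and-death queue with concave service rate, and then control the bias and the stationary measure of that queue. We apply the same steps to a design problem. The bias shows that an approximate description of a subnetwork is sufficient. The stationary measure relates the closed network to an open one, in which the throughput is determined by the *mode* of the number of jobs. Replacing the mode by the mean is accurate enough for approximation, while the difference between the two can encode a partition problem.

### 1.3 Organization

Section 2 defines the problem and Section 3 the equivalent queue. Sections 4, 5 and 6 treat the greedy rule, hardness and approximation, respectively. Section 7 concludes. The two reductions are proved in the appendices.

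## 2 Server allocation in a closed queueing network

A closed Jackson network has $N$ centers and $S$ jobs. Center $i$ has *workload* $x_i>0$, its visit ratio times its mean service time. An *allocation* is a vector $c$ of positive integers, and $|c|=\sum_i c_i$. With $c_i$ servers, center $i$ has rate function $r_i(k)=\min(k,c_i)/x_i$. Put
$$f_i(k)=\prod_{j=1}^k\frac1{r_i(j)},\qquad F_i(z)=\sum_{k\ge0}f_i(k)z^k,\qquad \sum_{s\ge0}G(s)z^s=\prod_iF_i(z).$$
The stationary probability of $(k_1,\dots,k_N)$ is $\prod_if_i(k_i)/G(S)$, and the *throughput* is
$$\mathrm{TH}(c)=\frac{G(S-1)}{G(S)};$$
see [2]. It equals the stationary mean of $r_i$ at every center. In particular,
$$\mathrm{TH}(c)\le c_i/x_i\quad\text{for all }i.\tag{1}$$

### 2.1 Problem formulation

Given $x$, $S$ and a budget $C\ge N$, the goal is to attain
$$\mathrm{OPT}(C)=\max\{\mathrm{TH}(c):|c|\le C\}.$$
The *greedy rule* starts from $(1,\dots,1)$ and repeatedly adds the server that increases the throughput most. We call this setting the *basic model*. For algorithmic statements, the workloads are rational and numbers are written in binary unless stated otherwise.

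A rate function $r$ on $\{0,1,\dots\}$ is *regular* if it is nondecreasing and concave, with $r(0)=0<r(1)$. Multiserver rates are regular. The *extended model* has one more station, numbered $0$, which receives no servers. Its rate function is regular, is given as a list $r_0(1),\dots,r_0(S)$, and is constant afterwards. Stations with such rates also appear in [13].

### 2.2 Motivating applications

In a manufacturing system, the jobs are pallets and the servers are machines. In a multi-tier computer service, the jobs are the requests allowed by a concurrency limit and the servers are replicas. Station $0$ stands for a congested resource outside the designer's control, such as a transport system or a shared database.

## 3 Aggregated model

### 3.1 Norton equivalent queue

For a set $A$ of stations, let $G_A(s)$ be the coefficient of $z^s$ in $\prod_{i\in A}F_i(z)$. The *equivalent rate* of $A$ is
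$$\mu_A(0)=0,\qquad \mu_A(s)=G_A(s-1)/G_A(s).$$
A single station with this rate has generating function $\prod_{i\in A}F_i$, so it can replace $A$ without changing the throughput. This is Norton's theorem [4].

We write $\mu$ for the equivalent rate of the whole network, so that $\mathrm{TH}(c)=\mu(S)$. Note that $\mu_A(1)$ does not depend on $c$.

**Lemma 3.1** ([15]). *The equivalent rate of a set of stations with regular rates is regular.*

In particular,
$$\mu_A(1)\le\mu_A(s)\le s\mu_A(1)\quad(s\ge1),\qquad \mu(s)\ge\mu(S)\,\frac{\min(s,S)}S.\tag{2}$$

The next lemma is a form of the monotonicity theorem of [12]. We prove it through the bias of a birth-and-death chain.

**Lemma 3.2.** *Let $\mu$ be the equivalent rate of two stations with regular rates $\alpha,\beta$, and let $\mu'$ be that of two stations with regular rates $\alpha',\beta'$. If $\alpha'\ge\theta\alpha$ and $\beta'\ge\theta\beta$ on $\{1,\dots,s\}$, then $\mu'(s)\ge\theta\mu(s)$.*

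*Proof.* Let $\nu$ and $\hat\nu$ be the laws of the number of jobs at the first station when the population is $s-1$ and $s$, respectively. With $\nu_{-1}=\nu_s=0$, the product form gives
$$\hat\nu_k\,\alpha(k)=\mu(s)\,\nu_{k-1},\qquad \hat\nu_k\,\beta(s-k)=\mu(s)\,\nu_k\qquad(0\le k\le s).\tag{3}$$
For $0\le k<s$, define $q_k$ by either of the equivalent identities
$$\nu_kq_k=\sum_{j\le k}(\nu_j-\hat\nu_j),\qquad \nu_k(1-q_k)=\sum_{j\le k}(\hat\nu_j-\nu_{j-1}).$$
By (3), the ratio $\nu_j/\hat\nu_j$ is nonincreasing and $\nu_{j-1}/\hat\nu_j$ is nondecreasing. Both sums are therefore nonnegative, and $0\le q_k\le1$.

We have $\hat\nu_k=\nu_{k-1}q_{k-1}+\nu_k(1-q_k)$. Using (3) again,
$$\mu(s)=\alpha(k)q_{k-1}+\beta(s-k)(1-q_k)\qquad(0\le k\le s),$$
where $q_{-1}$ and $q_s$ have coefficient zero. This is the Poisson equation of the two-station chain, and the $q_k$ are the variations of its bias, up to sign. It follows that
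$$\theta\mu(s)\le\alpha'(k)q_{k-1}+\beta'(s-k)(1-q_k).$$
Average this inequality under $\hat\nu'$. By (3) for the primed network, the right-hand side becomes $\mu'(s)$. ∎

By induction on the number of stations, $r_i'\ge\theta r_i$ for all $i$ implies $\mu'\ge\theta\mu$. In particular, $\mathrm{TH}$ is nondecreasing in each $c_i$.

### 3.2 Comparison between the closed and open networks

Fix $\lambda>0$. If every $F_i(\lambda)$ is finite, let the $Y_i$ be independent with $\mathbb P(Y_i=k)\propto f_i(k)\lambda^k$. Put $Y=\sum_iY_i$ and $L_c(\lambda)=\mathbb EY$. Otherwise put $L_c(\lambda)=\infty$.

At a center, $Y_i$ is the stationary length of an M/M/$c_i$ queue with offered load $\lambda x_i$. Write $\ell_k(a)$ for the mean length of an M/M/$k$ queue with offered load $a$, with $\ell_k(a)=\infty$ for $a\ge k$. For $a<k$, Erlang's delay formula gives
$$a\le\ell_k(a)\le a+\frac a{k-a}.\tag{4}$$

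Approximating a closed network by the open one with the same mean population is the method of Whitt [18]. Part (b) below is a classical observation; see [18, 19].

**Lemma 3.3.**

*(a) If $Y$ is defined, then $\mathrm{TH}(c)\ge\lambda$ if and only if $\mathbb P(Y=S-1)\ge\mathbb P(Y=S)$.*

*(b) If $L_c(\lambda)\le\theta S$ with $\theta\ge1$, then $\mathrm{TH}(c)\ge\lambda/\theta$.*

*(c) If $\lambda\le(1-S^{-1/2})\,\mathrm{TH}(c)$, then $L_c(\lambda)\le S$.*

*Proof.* We have $\mathbb P(Y=s)\propto G(s)\lambda^s$. This is the stationary measure of the birth-and-death process with birth rate $\lambda$ and death rate $\mu(s)$. Part (a) follows, and so does $\mathbb E\mu(Y)=\lambda$.

For (b), interpolate $\mu$ linearly. Lemma 3.1 and Jensen's inequality give $\lambda\le\mu(\theta S)\le\theta\mu(S)$.

For (c), put $\rho=\lambda/\mu(S)$. By (2), the death rates dominate those of an M/M/$S$ queue with utilization $\rho$. Hence $Y$ is defined and is stochastically smaller than the length of that queue. By (4),
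$$\mathbb EY\le S\rho+\frac\rho{1-\rho}\le (S-\sqrt S)+\sqrt S=S.\qquad∎$$

## 4 Suboptimality of the greedy rule

### 4.1 Main result

The allocations produced by the greedy rule for increasing budgets are *nested*, that is, ordered coordinatewise. Good allocations need not be.

**Theorem 4.1.** *The following hold in the basic model.*

*(a) Let $x=(11,4,4)$ and $S=3$. The unique optimal allocation is $(3,1,1)$ for $C=5$ and $(2,2,2)$ for $C=6$. The greedy rule is not optimal for $C=6$.*

*(b) There are a constant $\gamma>0$ and networks with $N$ and $S$ arbitrarily large, each with two budgets $C_1<C_2$, for which no nested allocations $c^1\le c^2$ satisfy*
$$|c^j|\le(1+\gamma)C_j\quad\text{and}\quad \mathrm{TH}(c^j)\ge(1-\gamma)\,\mathrm{OPT}(C_j),\qquad j=1,2.$$

Part (b) applies to every rule that builds a single increasing sequence of allocations, whatever criterion it uses. At one of the two budgets, such a rule loses a fixed fraction of the throughput, even when it is granted a number of extra servers proportional to $N$. The constant $\gamma$ given by the proof is small, and we have not optimized it.

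### 4.2 A three-center network

*Proof of Theorem 4.1(a).* Let $X=\sum_ix_i$. Comparing each $F_i(z)$ with $e^{x_iz}$ gives
$$2G(2)=X^2+\sum_{i:c_i=1}x_i^2,\qquad 12G(3)=2X^3+\sum_{i:c_i=1}(6Xx_i^2+4x_i^3)+\sum_{i:c_i=2}x_i^3.\tag{5}$$
If $c_1=1$, then $\mathrm{TH}(c)\le1/11$ by (1). Up to exchanging centers 2 and 3, the other allocations with at most six servers are the following.

| $c$ | $2G(2)$ | $12G(3)$ | $\mathrm{TH}(c)$ |
|---|---|---|---|
| $(2,1,1)$ | 393 | 19209 | 0.122755 |
| $(3,1,1)$ | 393 | 17878 | **0.131894** |
| $(2,2,1)$ | 377 | 17193 | 0.131565 |
| $(4,1,1)$ | 393 | 17878 | 0.131894 |
| $(2,3,1)$ | 377 | 17129 | 0.132057 |
| $(3,2,1)$ | 377 | 15862 | 0.142605 |
| $(2,2,2)$ | 361 | 15177 | **0.142716** |

The greedy rule visits $(2,1,1)$, $(3,1,1)$ and $(3,2,1)$, so it misses $(2,2,2)$. ∎

Both $N$ and $S$ are as small as possible. The case $N=2$ is covered by [14]. For $S=1$ the throughput is constant, and for $S=2$ the first formula in (5) shows that the greedy rule is optimal.

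### 4.3 Large networks

*Proof of Theorem 4.1(b).* Take $77m$ centers of type A with workload $4/9$, and $1326m$ centers of type B with workload $1$. Let $S=1804m$. We use two reference allocations.

- $\bar c^1$ gives two servers to every center. Put $C_1=|\bar c^1|=2806m$, $\lambda_1=1$ and $p_1=0.3$.
- $\bar c^2$ gives one server to type A and three to type B. Put $C_2=|\bar c^2|=4055m$, $\lambda_2=6/5$ and $p_2=0.575$.

Recall that
$$\ell_1(a)=\frac a{1-a},\qquad \ell_2(a)=\frac{4a}{4-a^2},\qquad \ell_3(a)=a+\frac{a^4}{(3-a)(6+4a+a^2)}.$$
Therefore
$$L_{\bar c^1}(\lambda_1)=77m\cdot\tfrac{36}{77}+1326m\cdot\tfrac43=S,\qquad L_{\bar c^2}(\lambda_2)=77m\cdot\tfrac87+1326m\cdot\tfrac{22}{17}=S.$$
By Lemma 3.3(b), $\mathrm{OPT}(C_j)\ge\lambda_j$.

The next table gives $\ell_k(\lambda_jx)+p_jk$. The lower bounds use $\ell_k(a)\ge a$.

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
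| $j=1$, type A | 1.1000 | **1.0675** | $\ge1.34$ | $\ge1.64$ |
| $j=1$, type B | $\infty$ | **1.9333** | 1.9455 | $\ge2.2$ |
| $j=2$, type A | **1.7179** | 1.7242 | $\ge2.25$ | $\ge2.83$ |
| $j=2$, type B | $\infty$ | 3.0250 | **3.0191** | $\ge3.5$ |

In each row the reference allocation attains the minimum, with a margin above $0.005$. Now replace $\lambda_j$ by $\lambda=(1-\gamma)^2\lambda_j$. The finite entries and bounds decrease by at most some $\omega(\gamma)$, which tends to $0$ with $\gamma$ and does not depend on $m$. For small $\gamma$, the infinite entries stay above $4$.

Let $S\ge\gamma^{-2}$, and suppose that $c^j$ satisfies the two inequalities of the theorem. Lemma 3.3(c) gives $L_{c^j}(\lambda)\le S$. Let $D_j$ be the number of centers where $c^j$ and $\bar c^j$ differ. Summing over the centers,
$$S+p_jC_j+0.005D_j-\omega(\gamma)N\le L_{c^j}(\lambda)+p_j|c^j|\le S+(1+\gamma)p_jC_j.$$
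Thus $D_j\le200\,(\omega(\gamma)N+\gamma C_j)$. This is at most $38m$ for a sufficiently small $\gamma$ independent of $m$.

Since there are $77m$ centers of type A, one of them has two servers in $c^1$ and one server in $c^2$. Hence $c^1\not\le c^2$. ∎

## 5 Complexity of the allocation problem

### 5.1 Main result

**Theorem 5.1.** *Deciding whether $\mathrm{OPT}(C)\ge1$ is*

*(a) NP-hard in the basic model;*

*(b) NP-complete in the extended model, with $S$ and $C$ written in unary.*

Part (a) concerns identical servers and multiserver centers only. Its instances have exponentially many jobs and servers. In part (b) these numbers are polynomial in $N$, and the throughput of any allocation can be computed exactly in polynomial time by convolution.

### 5.2 Outline of the proof

For (a), Lemma 3.3(a) asks us to keep the mode of $Y$ below $S$. We build $2m$ nearly saturated centers and allow $m$ of them to be relieved. After scaling, the other $m$ contribute exponential variables with means close to $1$. To second order, the mode is a separable function of the chosen set plus a positive multiple of the square of the sum of these means. We cancel the separable part by choosing the sizes of the centers. What remains is the squared error of a partition problem. The proof is in Appendix A.

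For (b), we use lightly loaded centers. Withholding the $a$-th server from such a center multiplies the generating function by approximately $1+\epsilon z^a$, with $\epsilon$ small. Two centers with exponents $a_i$ and $a_j$ then interact through the coefficient of index $S-a_i-a_j$ of the rest of the network. We make these indices distinct and write the edges of a graph into the equivalent queue. The proof is in Appendix B.

## 6 Approximation algorithm

In this section we allow the extended model and unequal prices. A server at center $i$ costs $\pi_i>0$, and the constraint is $\sum_i\pi_ic_i\le C$, which we assume to be feasible. We may restrict to $c_i\le S$. Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer.

### 6.1 High-level description

The algorithm is a dynamic program that keeps one cheapest partial allocation for each rounded summary, as in the knapsack scheme of Ibarra and Kim [11]. For small populations, the summary of a subnetwork is its equivalent rate. For large populations, it is the mean number of jobs in the open network.

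**Small populations, $S<\varepsilon^{-2}$.**

1. Place the stations at the leaves of a binary tree of depth at most $d=\lceil\log_2(N+1)\rceil$. Put $\delta=\varepsilon/d$.
2. At the leaf of a center, store its $S$ possible numbers of servers. Station $0$ has one option, of cost zero.
3. At an internal node with set of leaves $A$, combine every pair of allocations stored at its two children. The *signature* of a combination is
$$\Big(\big\lfloor\log_{1+\delta}\big(\mu_A(s)/\mu_A(1)\big)\big\rfloor\Big)_{1\le s\le S}.$$
Store one cheapest combination for each signature.
4. At the root, return a stored allocation of largest throughput within the budget.

**Large populations, $S\ge\varepsilon^{-2}$.**

1. Restrict each $c_i$ to $\mathcal K=\{\lceil(1+\varepsilon)^j\rceil:j\ge0\}\cap[1,S]$.
2. Put $\tilde\ell_k(a)=\infty$ if $a>(1-\varepsilon)k$. Otherwise put $\tilde\ell_k(a)=\ell_k(a)$ if $k\le\varepsilon^{-2}$, and $\tilde\ell_k(a)=a$ if $k>\varepsilon^{-2}$.
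3. Consider each trial rate $\lambda=(1-\varepsilon)(1+\varepsilon)^j\mu(1)$, with $0\le j\le\log_{1+\varepsilon}S$. Round each $\tilde\ell_k(\lambda x_i)$, and the exact mean of $Y_0$, down to a multiple of $\varepsilon S/(N+1)$. By dynamic programming over the centers, find a cheapest allocation whose rounded total is at most $S$.
4. Return the allocation found for the largest trial rate at which the budget is met.

### 6.2 Accuracy and time complexity

**Theorem 6.1.** *The algorithm returns a feasible allocation with throughput at least $(1-5\varepsilon)\,\mathrm{OPT}(C)$. Its running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a fixed polynomial in the input length. If $S\ge\varepsilon^{-2}$, the running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $c^*$ be optimal.

*Small populations.* We claim that a node $A$ of height $h$ stores an allocation with two properties. Its cost is at most that of $c^*$ on $A$, and its equivalent rate on $\{1,\dots,S\}$ is at least $(1+\delta)^{-h}$ times that of $c^*$ on $A$.

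This is clear at the leaves. At an internal node, combine the two allocations given by induction. Lemma 3.2 gives the factor $(1+\delta)^{-(h-1)}$ for the combination. The stored allocation with the same signature costs no more. Since $\mu_A(1)$ is the same for both, its rates are smaller by a factor of at most $1+\delta$. This proves the claim. At the root, $(1+\delta)^{-d}\ge1-\varepsilon$.

By (2), each coordinate of a signature takes at most $1+2d\,\varepsilon^{-1}\ln S\le3d\varepsilon^{-3}$ values. Since $d^S\le S!\,e^d$, the number of signatures is at most $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}N^{O(1)}$. Each combination requires one convolution of rational numbers whose lengths are polynomial in $S$ and the input length.

*Large populations.* By (4), whenever $a\le(1-\varepsilon)k$,
$$\tilde\ell_k(a)\le\ell_k(a)\le(1+\varepsilon)\tilde\ell_k(a).\tag{6}$$
Round $c^*$ down to an allocation $c^\circ$ with entries in $\mathcal K$. Then $c^\circ_i\ge c_i^*/(1+\varepsilon)$, so Lemma 3.2 gives $\mathrm{TH}(c^\circ)\ge\mathrm{OPT}(C)/(1+\varepsilon)$. By (2), some trial rate satisfies
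$$\frac{1-\varepsilon}{1+\varepsilon}\,\mathrm{TH}(c^\circ)\le\lambda\le(1-\varepsilon)\,\mathrm{TH}(c^\circ).$$
For this rate, (1) gives $\lambda x_i\le(1-\varepsilon)c_i^\circ$, and Lemma 3.3(c) gives $L_{c^\circ}(\lambda)\le S$. By (6), the budget is met at $\lambda$.

The returned allocation $c$ therefore comes from a trial rate $\lambda'\ge\lambda$. Rounding loses at most $\varepsilon S$ in total, so (6) gives $L_c(\lambda')\le(1+\varepsilon)^2S$. By Lemma 3.3(b),
$$\mathrm{TH}(c)\ge\frac{\lambda}{(1+\varepsilon)^2}\ge\frac{1-\varepsilon}{(1+\varepsilon)^4}\,\mathrm{OPT}(C)\ge(1-5\varepsilon)\,\mathrm{OPT}(C).$$

There are $O(\varepsilon^{-1}\log S)$ trial rates and $O(\varepsilon^{-1}\log S)$ elements of $\mathcal K$. The dynamic program has $O(N/\varepsilon)$ possible totals. Erlang's formula is evaluated only for $k\le\varepsilon^{-2}$. ∎

## 7 Conclusion

Marginal analysis is exact for open networks and for closed networks with two centers. We have shown that it fails with three centers, that its loss persists in large networks, and that the exact problem is NP-hard. Norton's equivalent queue nevertheless gives a summary of each subnetwork that is small enough to reach any fixed accuracy in polynomial time.

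Two finer questions remain open: whether the basic model is NP-hard when $S$ is written in unary, and whether the running time of Theorem 6.1 can be made polynomial in $1/\varepsilon$ for all populations.

## Appendix A Proof of Theorem 5.1(a)

We reduce from the following NP-complete problem [10]. Given positive integers $w_1,\dots,w_{2m}$ with sum $2W$, decide whether some set $I$ of size $m$ has $w(I):=\sum_{i\in I}w_i=W$. We may assume $m\ge6$.

In this appendix, $O(\cdot)$ hides factors bounded by a fixed power of $2^mW$. We take $\eta=(2^mW)^{-K}$ for a sufficiently large absolute integer $K$, on which the hidden factors do not depend, and put $B=\eta^{-6}$.

### A.1 The instance

Put $\kappa=\frac{2(m-1)}{m(m+1)}$ and, for $1\le i\le2m$,
$$\delta_i=\eta w_i,\qquad y_i=\frac{m-1}m\,\delta_i-\kappa\delta_i^2+\frac{2\kappa\eta W}m\,\delta_i,$$
$$b_i=\Big\lceil B\Big(y_i+\frac{m-2}{m-1}\,y_i^2\Big)\Big\rceil,\qquad x_i=b_i\,\frac{B(1+\delta_i)}{1+B(1+\delta_i)}.$$
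The network has $2m$ centers with workloads $x_i$, and
$$C=m+\sum_ib_i,\qquad S=\lfloor Bt\rfloor+\sum_ib_i,\qquad t=m-1+\sum_iy_i+\frac{\kappa\eta^2}m\Big(\frac12-W^2\Big).$$
All these numbers have polynomial length. Since $2\le b_i<B$, we have $b_i-1<x_i<b_i$.

By (1), $\mathrm{TH}(c)\ge1$ requires $c_i\ge b_i$ for all $i$. By monotonicity we may take $|c|=C$. Fix such an allocation and let $I=\{i:c_i=b_i\}$. Then $|I|\ge m$. If $|I|=m$, every center outside $I$ has $b_i+1$ servers. Every set of size $m$ arises in this way.

Let $\theta_i=x_i/(B(c_i-x_i))$. Then $\theta_i=1+\delta_i$ for $i\in I$, and $\theta_i=O(\eta)$ otherwise. When $c_i=b_i+1$, denote $\theta_i$ by $e_i$. With $\beta_i=b_i/B$,
$$e_i=\beta_i\Big(1+\frac{1+b_i}{B(1+\delta_i)}\Big)^{-1}=\beta_i-\beta_i^2+O(\eta^3).$$
The choice of $b_i$ therefore gives
$$e_i+\frac{e_i^2}{m-1}=y_i+O(\eta^3).\tag{7}$$

### A.2 Reduction to exponential variables

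Let $Y$ be as in Section 3.2, with $\lambda=1$. Let the $T_i$ be independent exponential variables of mean $1$, and let $g$ be the density of $\sum_i\theta_iT_i$.

**Lemma A.1.** $B^2\big(\mathbb P(Y=S-1)-\mathbb P(Y=S)\big)=-g'(t)+O(\eta^3)$.

*Proof.* We use a known factorization of the multiserver queue; see, for instance, [3]:
$$\Big(1-\frac{x_iz}{c_i}\Big)F_i(z)=\sum_{k<c_i}\Big(1-\frac k{c_i}\Big)\frac{(x_iz)^k}{k!}.$$
Thus $Y_i$ is the sum of a geometric variable of mean $B\theta_i$ and an independent variable $Z_i$ with $\mathbb P(Z_i=k)\propto(c_i-k)_+\,x_i^k/k!$.

Let $X$ be Poisson with mean $x_i\ge1$. Hölder's inequality gives
$$\mathbb E|X-x_i|\ge x_i^{3/2}(x_i+3x_i^2)^{-1/2}\ge\sqrt{x_i}/2.$$
Hence $\mathbb E(c_i-X)_+\ge\sqrt{x_i}/4$, and
$$\mathbb E(c_i-Z_i)=\frac{\mathbb E(c_i-X)_+^2}{\mathbb E(c_i-X)_+}\le\frac{x_i+(m+1)^2}{\sqrt{x_i}/4}.$$
It follows that $\mathbb E|Z_i-b_i|=O(\sqrt B)$.

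By Fourier inversion, the left-hand side of the lemma equals
$$\frac1{2\pi}\int_{-\pi B}^{\pi B}B(e^{\mathrm i\xi/B}-1)\,e^{-\mathrm i\xi\lfloor Bt\rfloor/B}\prod_j\frac{\mathbb E\,e^{\mathrm i\xi(Z_j-b_j)/B}}{1+B\theta_j(1-e^{\mathrm i\xi/B})}\,d\xi.$$
Make the following replacements, one at a time:

- the first factor by $\mathrm i\xi$, and the second by $e^{-\mathrm i\xi t}$;
- each numerator by $1$;
- each reciprocal of a denominator by $(1-\mathrm i\theta_j\xi)^{-1}$.

Each replacement changes its factor by $O((|\xi|+\xi^2)B^{-1/2})$.

Before and after these replacements, the first factor has modulus at most $|\xi|$ and every other factor has modulus at most $1$. For $j\in I$, the denominator has squared modulus at least $1+\xi^2/3$, because
$$|1+M(1-e^{\mathrm i\omega})|^2=1+4M(1+M)\sin^2(\omega/2).$$
At least five such denominators remain in each error term, so the integrated error is $O(B^{-1/2})=O(\eta^3)$.

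Extending the integral to $\mathbb R$ adds $O(1/B)$. The resulting integral is $-g'(t)$. ∎

### A.3 Sign of the derivative

Let $g_h(r)=r^{h-1}e^{-r}/(h-1)!$ for $r\ge0$, so that $g_h'=g_{h-1}-g_h$. For $h\ge6$, the first four derivatives of $g_h$ are bounded by an absolute constant.

**Case $|I|=h>m$.** Comparing characteristic functions factor by factor, as above, gives $g'=g_h'+O(\eta)$ uniformly. Moreover $t=m-1+O(\eta)$, and, since $h\le2m$,
$$g_h'(m-1)=\frac{h-m}{m-1}\,g_h(m-1)\ge \frac{e^{-m}3^{-2m}}{m}\ge2^{-6m}.$$
Lemmas A.1 and 3.3(a) give $\mathrm{TH}(c)<1$.

**Case $|I|=m$.** Put
$$D_k=\sum_{i\in I}\delta_i^k,\qquad E_k=\sum_{i\notin I}e_i^k,\qquad \bar\theta=1+\frac{D_1}m,\qquad V=D_2-\frac{D_1^2}m.$$
Then $\sum_i\theta_iT_i=E_1+\bar\theta R$, where
$$R=\sum_{i\in I}(1+\delta_i')T_i+\sum_{i\notin I}\frac{e_i}{\bar\theta}(T_i-1),\qquad \delta_i'=\frac{\delta_i-D_1/m}{\bar\theta}.$$
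We have $\sum_I\delta_i'=0$ and $\sum_I\delta_i'^2=V+O(\eta^3)$. The second sum in $R$ is centered, with variance $E_2+O(\eta^3)$ and third absolute moment $O(\eta^3)$.

Let $s=-\mathrm i\xi$. Use $1+(1+\delta_i')s=(1+s)\big(1+\delta_i'\frac s{1+s}\big)$ and $|s/(1+s)|\le1$. Uniformly in real $\xi$,
$$\mathbb E\,e^{-sR}=(1+s)^{-m}\Big[1+\frac V2\,\frac{s^2}{(1+s)^2}+\frac{E_2}2\,s^2+O\big(\eta^3(1+|\xi|^3)\big)\Big].$$
Since $m\ge6$, we may multiply by $s$ and invert. The density $g_R$ of $R$ thus satisfies, uniformly,
$$g_R'=g_m'+\frac V2\,g_{m+2}'''+\frac{E_2}2\,g_m'''+O(\eta^3).\tag{8}$$
At the point $m-1$, the relation $g_h'=g_{h-1}-g_h$ gives
$$g_m'=0,\qquad \frac{g_m''}{g_m}=-\frac1{m-1},\qquad \frac{g_m'''}{g_m}=\frac2{(m-1)^2},\qquad \frac{g_{m+2}'''}{g_m}=-\frac4{m(m+1)}.\tag{9}$$

Define
$$M(I)=(m-1)\bar\theta+E_1-\kappa V+\frac{E_2}{m-1}.$$
By (7) and the definition of $y_i$,
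$$M(I)=m-1+\sum_iy_i+\frac\kappa m\big(D_1^2-2\eta WD_1\big)+O(\eta^3).$$
Since $D_1=\eta\,w(I)$,
$$t-M(I)=\frac{\kappa\eta^2}m\Big[\frac12-\big(w(I)-W\big)^2\Big]+O(\eta^3).\tag{10}$$

Let $r=(t-E_1)/\bar\theta$, so that $g'(t)=g_R'(r)/\bar\theta^2$. By (10),
$$r-(m-1)=t-M(I)-\kappa V+\frac{E_2}{m-1}+O(\eta^3)=O(\eta^2).$$
Expand (8) at $m-1$ and use (9). The terms in $V$ and $E_2$ cancel, leaving
$$-g'(t)=\frac{g_m(m-1)}{m-1}\,\big(t-M(I)\big)+O(\eta^3).$$

The prefactor is at least $2^{-6m}$. The bracket in (10) equals $1/2$ if $w(I)=W$, and is at most $-1/2$ otherwise. For $K$ large, the term of order $\eta^2$ therefore determines the sign in Lemma A.1. By Lemma 3.3(a), $\mathrm{TH}(c)\ge1$ if and only if $w(I)=W$. ∎

## Appendix B Proof of Theorem 5.1(b)

The problem is in NP, because the throughput of a given allocation is computed by convolution. For hardness, we reduce from the problem of deciding whether a graph on $\{1,\dots,N\}$ has an independent set of size $k$ [10].

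### B.1 The centers

Put
$$a_i=4N^3+2Ni^2+i,\qquad S=14N^3+1,\qquad C=\sum_ia_i-k.$$
For $i<j$, the sum $a_i+a_j$ determines $i+j$, by reduction modulo $2N$, and then $i^2+j^2$. These sums are therefore distinct. They lie strictly between $\max_ia_i$ and $S$. Let $\psi_n=2$ if $n=a_i+a_j$ for an edge $\{i,j\}$, and $\psi_n=1$ otherwise.

In this appendix, series are truncated after degree $S$, and estimates on them are coefficientwise. The notation $O(\cdot)$ hides factors at most $2^{P(N)}$ for a fixed polynomial $P$. We take $\zeta=2^{-Q(N)}$ for a sufficiently large polynomial $Q$, and put $p=\zeta^S$.

Write the generating function of a center with workload $x\le1$ and $c$ servers as $e^{xz}(1+u_c(x))$, where $u_c(x)$ is a polynomial in $z$. Then $u_S=0$ and, for $c<S$,
$$u_c(x)=\frac{(xz)^{c+1}}{c\,(c+1)!}+O(x^{c+2}).\tag{11}$$
On polynomials without constant term, define the linear form $\varphi$ by $\varphi(z^n)=8^n\psi_n$. By (11), the polynomial
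$$P_i(x)=\varphi\big(u_{a_i-1}(x)-u_{a_i}(x)\big)=\frac{(8x)^{a_i}}{(a_i-1)\,a_i!}\,\big(1+O(x)\big)$$
vanishes at $0$ and exceeds $p$ at $x=S\cdot S!\,\zeta$. Bisection finds, in polynomial time, a rational workload $x_i=O(\zeta)$ with $|P_i(x_i)-p|\le p^3$. For these workloads,
$$u_{a_i-1}(x_i)=p\,(z/8)^{a_i}+O(p\zeta),\qquad u_c(x_i)=O(p\zeta)\quad(c\ge a_i).\tag{12}$$

### B.2 The fixed station

Put
$$\sigma=\sum_i\varphi\big(u_{a_i}(x_i)\big)+kp+\Big(\binom k2+\frac12\Big)p^2=kp+O(p\zeta).$$
Define $H(z)=\sum_nH_nz^n$ and the generating function of station $0$ by
$$(1-z)H(z)=\sum_{n=0}^{S-1}8^{-n}\psi_{S-n}z^n-8^{-S}\sigma z^S,\qquad F_0(z)=H(z)\,e^{-z\sum_ix_i}.$$
Thus $H$ describes the equivalent queue of the network when every center has $S$ servers. The coefficients of $F_0$ are rationals of polynomial length, and $f_0(0)=1$.

We check that $r_0(n)=f_0(n-1)/f_0(n)$ is regular. First replace $\sigma$ and $\sum_ix_i$ by $0$. Then $1\le H_n<2$, and the rate is $1-d_n$, where $d_n=(H_n-H_{n-1})/H_n$ and $H_{-1}=0$. We have $d_0=1$, $d_S=0$ and, for $n<S$,
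$$d_n\ge8^{-n}/2,\qquad d_{n+1}\le d_n/4.$$
On $\{0,\dots,S\}$, the first differences of this rate are therefore at least $8^{-S}$, and its second differences are at most $-8^{-S}$.

Restoring $\sigma$ and $\sum_ix_i$ changes the coefficients and the rates by $O(\zeta)$. Positivity, monotonicity and concavity are thus preserved.

### B.3 Allocations with throughput at least one

The difference $G(S)-G(S-1)$ is the coefficient of $z^S$ in $(1-z)H(z)\prod_i(1+u_{c_i}(x_i))$. It equals $8^{-S}(\Phi(c)-\sigma)$, where
$$\Phi(c)=\varphi\Big(\prod_i\big(1+u_{c_i}(x_i)\big)-1\Big).$$
Hence $\mathrm{TH}(c)\ge1$ if and only if $\Phi(c)\le\sigma$.

Suppose first that $c_i\le a_i-2$ for some $i$. Raise $c_i$ to $a_i-2$ and give $S$ servers to every other center. This does not decrease the throughput. By (11) and (12), the new value of $\Phi$ is $\varphi(u_{a_i-2}(x_i))\ge p/O(\zeta)$, which exceeds $\sigma$. Thus $\mathrm{TH}(c)<1$.

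Now suppose that $|c|\le C$ and $c_i\ge a_i-1$ for all $i$. Let $I=\{i:c_i=a_i-1\}$. The budget forces $|I|\ge k$. By (12), $\Phi(c)=|I|p+O(p\zeta)$, so $\Phi(c)\le\sigma$ requires $|I|=k$. In that case $c_i=a_i$ outside $I$, and every set of size $k$ arises from such an allocation.

Expanding the product to second order and using (12),
$$\Phi(c)=\sum_i\varphi\big(u_{a_i}(x_i)\big)+\sum_{i\in I}P_i(x_i)+p^2\sum_{\substack{i,j\in I\\ i<j}}\psi_{a_i+a_j}+O(p^2\zeta).$$
If $e(I)$ denotes the number of edges inside $I$, this gives
$$\Phi(c)-\sigma=p^2\Big(e(I)-\frac12+O(\zeta)\Big).$$
Therefore $\mathrm{OPT}(C)\ge1$ if and only if the graph has an independent set of size $k$. ∎
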